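\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Tz}{\mathcal{T}_z\mathcal{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\kummer}{{}_1F_1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\title{Comparing Finslerian and Riemannian latent distances\\
with the triangle inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
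\maketitle

\begin{abstract}
A stochastic generative model gives each latent vector a random norm.
Averaging that norm leads to a Finsler metric, and averaging its square leads
to a Riemannian metric. Pouplin, Eklund, Ek and Hauberg proved that, for a
Gaussian process with $D$ outputs, the two have a relative difference of order
$\mathcal{O}(1/D)$. Their proof uses a sharpened Jensen inequality and the
moments of the non-central Wishart distribution.

We prove the same theorem from the triangle inequality and the fact that the sum
and the difference of two independent copies of a Gaussian vector are
independent. No moment beyond the second is computed. The argument places the
Finsler metric between the tensors $\EE[G]-\Sigma$ and $\EE[G]$, and so improves
each of their relative bounds on norms, lengths, energies and volumes.
\end{abstract}

\section{Introduction}

A generative model describes data in $\RR^D$ by a map
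$f:\Z\subset\RR^q\to\RR^D$. If $J$ is the Jacobian of $f$, a latent velocity $v$
becomes the velocity $Jv$ in the data space. Its Euclidean length is
$|Jv|=\sqrt{v^\top Gv}$, where $G=J^\top J$. When $f$ is random, there are two
natural ways to summarise this length by one number:
\[
\norm{v}_F=\EE|Jv|
\qquad\text{and}\qquad
\norm{v}_R=\sqrt{\EE|Jv|^2}=\sqrt{v^\top\EE[G]v}.
\]
The first measures expected curve length, and the second is easier to compute
with. The main theorem of \citet{pouplin} says that, for Gaussian processes,
little depends on the choice when $D$ is large. The relative difference is
$\mathcal{O}(1/D)$ for norms, lengths and energies, and $\mathcal{O}(q/D)$ for
volumes.

\textbf{In this paper}, we give a simpler proof of that theorem, including its
explicit bounds. It has three steps:
\begin{enumerate}
\item Comparing two independent draws of $Jv$ shows that
$\norm{v}_R^2-\norm{v}_F^2$ is at most the variance of \emph{one} coordinate of
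$Jv$.
\item The quantity $\norm{v}_R^2$ contains the variances of \emph{all $D$}
coordinates, so the relative difference is at most $1/D$.
\item Length, energy and volume are monotone in the norm, so they inherit the
comparison.
\end{enumerate}

\subsection{Outline of the paper}

Section~\ref{sec:setting} fixes the model. Section~\ref{sec:comparison} contains
the whole proof: absolute bounds in Section~\ref{sec:absolute}, relative bounds
in Section~\ref{sec:relative}, and the main theorem in Section~\ref{sec:high}.
Section~\ref{sec:discussion} compares the argument with earlier ones.
Appendix~\ref{sec:appendix} treats the companion statements of \citet{pouplin},
such as the Finsler property and the closed form. The main proof does not use the
appendix.

\subsection{Related works}

\subsubsection*{Expected metrics and expected lengths}
The tensor $\EE[G]$ was proposed for Gaussian process latent variable models by
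\citet{tosi}. \citet{eklund} obtained the rate $1/D$ for curve lengths, for
independent outputs with bounded moments, from a cubic Taylor expansion of the
square root. They also observed that $\norm{v}_R^2-\norm{v}_F^2$ is a variance,
which is our starting point. \citet{pouplin} compared the norms themselves, using
the inequality of \citet{liao} and the Wishart moment formulas in
\citet{muirhead}. We follow them in passing from norms to functionals by
integration and by comparison of unit balls.

\subsubsection*{The norm of a Gaussian vector}
The variance bound in Proposition~\ref{prop:absolute} is a known inequality. It
is a special case of the Gaussian Poincar\'e inequality
(\citealp{chernoff}; \citealp[Theorem~3.20]{blm}), which we do not use. Our
contribution is a direct proof of this case. The ingredients are classical.
Writing a variance with an independent copy is standard, and the independence of
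sum and difference is the easy half of the Kac--Bernstein characterisation of the
normal law \citep{kac}.

The closest argument we know is that of Maurey and Pisier \citep{pisier}. It
joins two independent copies by a circular arc, on which position and velocity
are independent, and integrates a gradient along the arc. This loses a factor
$\pi^2/8$ in the variance. For the Euclidean norm, a difference of squares can
replace the integral, and the constant is then optimal. We are not aware of a
source for this shortcut, although an argument so brief may have been noticed
before.

\section{Expectation on random manifolds}\label{sec:setting}

\subsection{The Gaussian model}

We work in the setting of \citet{pouplin}.

\begin{definition}\label{def:model}
A \textbf{stochastic immersion} is a random smooth map $f:\Z\to\RR^D$, on an open
set $\Z\subset\RR^q$, whose Jacobian $J$ is everywhere injective. It follows the
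\textbf{Gaussian model} if, at each $z\in\Z$, the $D$ rows of $J$ are independent
Gaussian vectors with arbitrary means and a common covariance matrix
$\Sigma=\Sigma(z)$.
\end{definition}

We assume the Gaussian model throughout Sections~\ref{sec:setting}
and~\ref{sec:comparison}. For a non-zero $v\in\Tz$, put
\[
\mu=\EE[J]v,\qquad \sigma=v^\top\Sigma v,\qquad \omega=|\mu|^2/\sigma .
\]
Then $Jv\sim\mathcal N(\mu,\sigma I_D)$. Hence $\norm{v}_R^2=|\mu|^2+D\sigma$,
and
\begin{equation}\label{eq:delta}
\delta:=\frac{\sigma}{\norm{v}_R^2}=\frac1{D+\omega}\le\frac1D .
\end{equation}
If $\sigma=0$, expressions in $\omega$ are read as their limits for
$\omega\to\infty$.

\subsection{Lengths, energies and volumes}

Both $\norm{\cdot}_R$ and $\norm{\cdot}_F$ are norms on $\Tz$. The first comes
from a positive definite matrix, and the second is an average of norms.

\begin{definition}
Let $\ast$ stand for $R$ or $F$, and let
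$B_\ast=\{v\in\Tz:\norm{v}_\ast<1\}$. The \textbf{length} and \textbf{energy} of
a smooth curve $\gamma:[0,1]\to\Z$, and the \textbf{Busemann--Hausdorff volume}
at $z$, are
\[
L_\ast=\int_0^1\norm{\dot\gamma}_\ast\,dt,\qquad
E_\ast=\int_0^1\norm{\dot\gamma}_\ast^2\,dt,\qquad
V_\ast=\frac{\vol\{v\in\RR^q:|v|<1\}}{\vol B_\ast}.
\]
\end{definition}

In particular, $V_R=\sqrt{\det\EE[G]}$. We only consider curves with
$0<E_R<\infty$, so that relative differences are defined.

\section{Comparison of Riemannian and Finsler metrics}\label{sec:comparison}

\subsection{Absolute bounds on the Finsler metric}\label{sec:absolute}

The Finsler norm lies between the square roots of two quadratic forms. Their
matrices, $\EE[J]^\top\EE[J]+(D-1)\Sigma$ and $\EE[J]^\top\EE[J]+D\Sigma$, differ
by the noise of a single output.

\begin{proposition}\label{prop:absolute}
For every $v\in\Tz$,
\[
\norm{v}_R^2-v^\top\Sigma v\;\le\;\norm{v}_F^2\;\le\;\norm{v}_R^2 .
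\]
\end{proposition}

\begin{proof}
Let $Y=Jv$. Since $\norm{v}_R^2-\norm{v}_F^2=\Var|Y|\ge0$, it remains to show
that $\Var|Y|\le\sigma$.

Take an independent copy $Y'$ of $Y$, and set $S=Y+Y'$ and $T=Y-Y'$. These
vectors are jointly Gaussian with cross-covariance $\sigma I_D-\sigma I_D=0$, so
they are independent. Let $u=S/|S|$. Since $|Y|^2-|Y'|^2=\ip ST$ and
$|Y|+|Y'|\ge|S|$,
\begin{equation}\label{eq:key}
\bigl|\,|Y|-|Y'|\,\bigr|=\frac{|\ip ST|}{|Y|+|Y'|}\le|\ip uT| .
\end{equation}
(If $S=0$, the left side vanishes, and we take $u$ to be a fixed unit vector.)
The unit vector $u$ is independent of $T\sim\mathcal N(0,2\sigma I_D)$.
Therefore
\[
2\Var|Y|=\EE\bigl[(|Y|-|Y'|)^2\bigr]\le\EE\bigl[\ip uT^2\bigr]=2\sigma .
\qedhere
\]
\end{proof}

\subsection{Relative bounds on the Finsler metric}\label{sec:relative}

From now on, a supremum runs over the non-zero velocities of $\gamma$ in
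statements about length or energy, and over the non-zero vectors of $\Tz$ in
statements about volume. Put $\Delta=\sup\delta$, so that $\Delta\le1/D$
by~\eqref{eq:delta}.

\begin{corollary}\label{cor:relative}
We have
\begin{align*}
\sqrt{1-\delta}&\le\frac{\norm{v}_F}{\norm{v}_R}\le1, &
\sqrt{1-\Delta}&\le\frac{L_F}{L_R}\le1,\\
1-\Delta&\le\frac{E_F}{E_R}\le1, &
(1-\Delta)^{q/2}&\le\frac{V_F}{V_R}\le1 .
\end{align*}
\end{corollary}

\begin{proof}
Dividing Proposition~\ref{prop:absolute} by $\norm{v}_R^2$ gives the first
statement. Thus $c\norm{v}_R\le\norm{v}_F\le\norm{v}_R$ with $c=\sqrt{1-\Delta}$.
Integrating these inequalities, or their squares, along $\gamma$ gives the length
and the energy. At a point $z$ they give $cB_F\subset B_R\subset B_F$, so
$V_F/V_R=\vol B_R/\vol B_F$ lies in $[c^q,1]$.
\end{proof}

\subsection{Results in high dimensions}\label{sec:high}

We can now read off the theorem of \citet[Sections~3.3 and~3.4]{pouplin}. Their
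explicit bounds are expressed through
\[
m=\frac1{D+\omega}+\frac{\omega}{(D+\omega)^2},\qquad M=\sup m .
\]

\begin{theorem}\label{thm:main}
In the Gaussian model, for every $D$,
\begin{align*}
0&\le\frac{\norm{v}_R-\norm{v}_F}{\norm{v}_R}\le m, &
0&\le\frac{L_R-L_F}{L_R}\le M,\\
0&\le\frac{E_R-E_F}{E_R}\le 2M+M^2, &
0&\le\frac{V_R-V_F}{V_R}\le1-(1-M)^q .
\end{align*}
Moreover, the first three ratios are at most $1/D$ and the last is at most $q/D$.
For fixed $q$, all four therefore tend to zero as $D\to\infty$, uniformly in the
point, the vector, the curve and the process.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:relative} and the inequality $\sqrt{1-x}\ge1-x$ on $[0,1]$,
the four ratios are non-negative and are at most
\[
\delta,\qquad \Delta,\qquad \Delta,\qquad 1-(1-\Delta)^q\le q\Delta,
\]
respectively. The explicit bounds follow from $\delta\le m\le1$, and the rates
follow from~\eqref{eq:delta}.
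\end{proof}

\begin{remark}
The constant in Proposition~\ref{prop:absolute} is optimal for every $D$. Let
$N\sim\mathcal N(0,I_D)$. As $t\to\infty$, the variable $|te_1+N|-t$ tends to
$N_1$ and is bounded in absolute value by $|N|$. Hence $\Var|te_1+N|\to1$.
\end{remark}

\section{Discussion}\label{sec:discussion}

Two other routes to Theorem~\ref{thm:main} are known. The first, taken by
\citet{pouplin} and for lengths by \citet{eklund}, controls the fluctuations of
$|Jv|^2$ and then transfers them through the square root. The transfer can be
shortened by a standard trick, recalled in Proposition~\ref{prop:other}(b). Even
then, one must still compute the variance of a non-central chi-squared variable,
which involves Gaussian moments up to order four. The outcome is the bound $m$,
which for large $D$ is about two to four times our bound $1-\sqrt{1-\delta}$.

The second route quotes the Gaussian Poincar\'e inequality. It gives the optimal
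constant, but the work moves into the proof of that inequality. The usual proofs
rely on Hermite expansions \citep{chernoff}, on tensorisation and the central
limit theorem \citep{blm}, or on Gaussian interpolation
\citep[Proposition~13.8]{bss}.

Inequality~\eqref{eq:key} reaches the optimal constant with neither the moment
computation nor the functional inequality. It also needs no bound on the latent
space. \citet{pouplin} assume one for their rates, although their own estimate
does not require it either, because $m\le1/D$ for all $\omega$.

Finally, the outputs need not be independent. If $Jv$ is Gaussian with any
covariance $C$, then $S$ and $T$ are still independent and
$\EE[\ip uT^2]=2\,\EE[u^\top Cu]$. Corollary~\ref{cor:relative} then holds with
$\delta=\lambda_{\max}(C)/(|\mu|^2+\operatorname{tr}C)$.

\subsection*{Notations}
\begin{tabular}{lp{0.7\textwidth}}
$q$, $D$ & Dimensions of the latent space and of the data space,\\
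$J$, $G$ & Jacobian of $f$, and the tensor $J^\top J$,\\
$\Sigma$ & Covariance of one row of $J$,\\
$|\cdot|$, $\ip{\cdot}{\cdot}$ & Euclidean norm and inner product,\\
$\mu$, $\sigma$, $\omega$ & Mean of $Jv$, variance of each of its coordinates,
and $|\mu|^2/\sigma$,\\
$\delta$, $\Delta$ & The number $1/(D+\omega)$ and its supremum.
\end{tabular}

\appendix
\section{Proofs of the companion statements}\label{sec:appendix}

Theorem~\ref{thm:main} does not depend on this appendix. We include the other
statements of \citet{pouplin} for completeness. The arguments are standard, and
we claim no novelty for them. We write $F(v)=\norm{v}_F$, let
$N\sim\mathcal N(0,I_D)$, and put
\[
\alpha=(\EE|N|)^2=2\,\Gamma\bigl(\tfrac{D+1}2\bigr)^2\big/\,
\Gamma\bigl(\tfrac D2\bigr)^2 .
\]

\subsection{Finslerian geometry of the expected length}

A field of norms $F$ is a \textbf{Finsler metric} if, on the set $v\neq0$, it is
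smooth in $(z,v)$ and the Hessian of $F^2$ in $v$ is positive definite.

\begin{proposition}\label{prop:finsler}
For a stochastic immersion, $F$ is a Finsler metric as soon as it is finite and
smooth on the set $v\ne0$. This holds in the Gaussian model when $\EE[J]$ and
$\Sigma$ are smooth in $z$ and $\Sigma$ is positive definite.
\end{proposition}

\begin{proof}
Let $v,w\ne0$. If $w=\lambda v$, homogeneity gives
$\frac12\partial_w^2F^2(v)=\lambda^2F(v)^2>0$. Otherwise $Jv$ and $Jw$ are
linearly independent, and the convex function $h(t)=|Jv+tJw|$ satisfies
\[
h''(0)=\frac{|Jv|^2|Jw|^2-\ip{Jv}{Jw}^2}{|Jv|^3}>0 .
\]
Fatou's lemma, applied to $(h(t)+h(-t)-2h(0))/t^2\ge0$, gives
$\partial_w^2F(v)\ge\EE[h''(0)]>0$. Hence
$\frac12\partial_w^2F^2=F\,\partial_w^2F+(\partial_wF)^2>0$.

In the Gaussian case,
$F=\int|y|\,(2\pi\sigma)^{-D/2}e^{-|y-\mu|^2/(2\sigma)}\,dy$. Locally uniformly
in $\mu$ and $\sigma>0$, each derivative of the integrand in these parameters is
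bounded by a multiple of a fixed Gaussian density. So $F$ is smooth in
$(\mu,\sigma)$, and hence in $(z,v)$.
\end{proof}

\begin{remark}
\citet{pouplin} state the Finsler property for every random metric, but
smoothness does need a hypothesis. Take $J=\diag(1,\varepsilon)$ with
$\varepsilon$ uniform on $(0,1)$, $v=e_2$ and $w=e_1$. Then
$\EE[h''(0)]=\EE[1/\varepsilon]=\infty$, so the Fatou argument shows that $F$ is
not $C^2$.

Likewise, their statement that $F$ is not Riemannian should be read as ``not in
general''. If $J$ is $\diag(1,2)$ or $\diag(2,1)$ with equal probability, then
$F(e_1)=F(e_2)=3/2$ and $F(e_1\pm e_2)=\sqrt5$, which violates the parallelogram
law. In the Gaussian model with $\EE[J]=0$, however,
$F(v)^2=\alpha\,v^\top\Sigma v$ is quadratic.
\end{remark}

\begin{proposition}\label{prop:closed}
In the Gaussian model with $\sigma>0$,
\[
F(v)=\sqrt{\alpha\sigma}\;
\kummer\bigl(-\tfrac12,\tfrac D2,-\tfrac\omega2\bigr).
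\]
\end{proposition}

\begin{proof}
By rotation invariance, a shift of the density, and the symmetry of $N$,
\[
F(v)=\sqrt\sigma\,\EE|N+\sqrt\omega\,e_1|
=\sqrt\sigma\,e^{-\omega/2}\,\EE\bigl[|N|\cosh(\sqrt\omega\,N_1)\bigr].
\]
The radius and the direction of $N$ are independent, so
\[
\EE\bigl[|N|N_1^{2k}\bigr]
=\EE\bigl[N_1^{2k}\bigr]\frac{\EE|N|^{2k+1}}{\EE|N|^{2k}}
=\frac{(2k)!}{2^kk!}\,\sqrt2\,
\frac{\Gamma(\frac{D+1}2+k)}{\Gamma(\frac D2+k)} .
\]
Expanding $\cosh$ in its series of non-negative terms gives
$F(v)=\sqrt{\alpha\sigma}\,e^{-\omega/2}\,
\kummer(\frac{D+1}2,\frac D2,\frac\omega2)$. We conclude with Kummer's identity
$e^{-x}\,\kummer(a,b,x)=\kummer(b-a,b,-x)$ \citep[Equation~13.2.39]{nist}.
\end{proof}

\subsection{Two further bounds}

\begin{proposition}\label{prop:other}
Let $v\ne0$.
\begin{enumerate}
\item[(a)] In the Gaussian model, $\sqrt{\alpha\,v^\top\Sigma v}\le\norm{v}_F$.
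\item[(b)] For any stochastic immersion with $\EE|Jv|^2<\infty$,
\[
0\le\frac{\norm{v}_R-\norm{v}_F}{\norm{v}_R}
\le\frac{\Var\bigl(|Jv|^2\bigr)}{2\norm{v}_R^4}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take expectations in
$2\sqrt\sigma\,|N|\le|\mu+\sqrt\sigma N|+|\mu-\sqrt\sigma N|$. Each term on the
right has mean $\norm{v}_F$.

(b) Put $X=|Jv|$ and $r=\norm{v}_R$. We use the familiar estimate
$|X-r|\le|X^2-r^2|/r$ \citep[compare][Section~3.1]{vershynin}. It gives
\[
0\le\EE\bigl[(X-r)^2\bigr]=2r(r-\EE X)\le\Var(X^2)/r^2 ,
\]
and we divide by $2r^2$.
\end{proof}

Part (a) passes to lengths, energies and volumes by integration and inclusion of
unit balls, as in Corollary~\ref{cor:relative}.

\end{document}
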